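# Comparing Partial Least Squares and Principal Components Regression: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Groen and Kapetanios (2009) state that, for $N$ predictors with $r$ common factors observed over $T$ periods, the partial least squares (PLS) and principal components (PC) coefficient vectors differ by $o_p((NT)^{-1/2})$. Their proof cites a perturbation theorem. We replace it with a finite-sample inequality, proved from the orthogonality of the PLS weights, the Cauchy–Schwarz inequality and a dimension count. Their rate follows under their three assumptions, once the scale of the data and the number of PLS factors are specified; without such specifications the statement is false. We take strong factors and a target with bounded mean square. The number of PLS factors is either chosen by an explicit rule, which needs no further condition, or fixed, large enough and subject to a rank condition. If their first assumption is imposed only on rescaled data, the stated rate fails, and the same inequality gives the best possible rate, $o_p(N^{-1/2})$.

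Key words: partial least squares, principal components, factor models, conjugate gradients

JEL classification: C22, C53

## 1 Introduction

A forecaster with hundreds of predictors usually compresses them into a few indices before running a regression. Principal components (PC) regression, as in Stock and Watson (2002), builds the indices from the predictors alone. Partial least squares (PLS) regression also consults the target variable. When a few strong factors drive the predictors, one expects the two methods to agree. Theorem 1 of Groen and Kapetanios (2009), henceforth GK, expresses this as

$$\|\hat\alpha_{PLS}-\hat\alpha_{PC}\|=o_p\big((NT)^{-1/2}\big).\tag{1}$$

GK rescale the predictors and then invoke a first-order perturbation result of Stoica and Söderström (1998). That result contains the whole comparison of the two estimators. As GK quote it, it does not say how its constant depends on $N$, $T$ or the target.

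Related work handles the nonlinearity of PLS in two ways. One is to study the Krylov space over which PLS minimizes. Finocchio and Krivobokova (2023) derive a perturbation bound from the stability theory of such spaces, and Castelli *et al.* (2026) control the inverse of the Krylov Gram matrix. Jia (2018, 2020) uses Vandermonde matrices to bound the angle between the Krylov and principal subspaces. The other way uses the identity of PLS with conjugate gradients (Wold *et al.* (1984)) and analyzes stopping rules through the zeros of residual polynomials; see Nemirovskii (1986), Hanke (1995) and Hucker and Reiß (2024).

We give a direct argument that needs none of these tools. The PLS weight vectors are mutually orthogonal, so at most $r$ of them can lie close to the $r$-dimensional principal subspace. The first one that does not must be small, and at that step PLS is close to PC. The result is an inequality for any data set of rank at least $r$, with constant $2r+1$. It allows repeated eigenvalues and factors that are irrelevant to the target. The rate (1) follows by inserting orders of magnitude.

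Two qualifications are needed. First, GK's theorem fixes neither the scale of the data nor the number of PLS factors, and it is false if these are arbitrary. We assume strong factors and a target with bounded mean square. We then prove (1) for a data-determined number of PLS factors, and for fixed numbers that are large enough and meet a rank condition. Second, GK state their Assumption 1 for $X'X$, but their proof applies it to $X'X/(NT)$. We prove (1) under the assumption as stated. Under the weaker, rescaled version, we show that (1) is false and prove the rate that replaces it.

Section 2 defines the estimators. Section 3 states the results and examines their conditions, and Section 4 concludes. The proofs are in the appendices.

## 2 Two Methods for Data-Rich Regression

Consider the forecasting equation $y_t=\alpha'x_t+\epsilon_t$, $t=1,\dots,T$. Stack the data in the $T\times N$ matrix $X$ and the vector $y$, and put

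$$A=X'X,\qquad b=X'y.$$

The eigenvalues of $A$ are $\lambda_1\ge\dots\ge\lambda_N\ge0$. The integer $r$ is fixed, with $1\le r<N$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

*Principal Components Regression*

Suppose $\lambda_r>0$. Let $P$ be the orthogonal projection on the span of $r$ leading eigenvectors of $A$, and let $Q=I-P$. Both commute with $A$. The PC estimator minimizes $\|y-Xa\|$ over the range of $P$, so it is determined by

$$Q\hat\alpha_{PC}=0,\qquad A\hat\alpha_{PC}=Pb.\tag{2}$$

*Partial Least Squares Regression*

Let $K_0=\{0\}$ and $K_j=\operatorname{span}(b,Ab,\dots,A^{j-1}b)$. The PLS estimator with $j$ factors, denoted $a_j$, minimizes $\|y-Xa\|$ over $K_j$. It is unique because $K_j$ lies in the range of $X'$. This is the form due to Helland (1988), which GK use in their equation (5). The PLS weight vectors, indexed from zero, are

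$$w_j=X'(y-Xa_j)=b-Aa_j.$$

The definition of $K_{j+1}$ and the normal equations give

$$w_j\in K_{j+1},\qquad w_j\perp K_j.\tag{3}$$

The weights are therefore mutually orthogonal, a fact that goes back to Hestenes and Stiefel (1952).

## 3 The Distance Between PLS and PC Regression

### 3.1 Methodology and Theory

We stop PLS at the first weight vector that has an appreciable part outside the principal subspace:

$$\kappa=\min\{j\ge0:\ \|w_j\|^2\le 2r\|Qw_j\|^2\}.\tag{4}$$

The minimum exists, since orthogonality forces some $w_j$ to vanish. The rule is in the spirit of the discrepancy principle studied by Nemirovskii (1986). Also define

$$\eta=\lambda_{r+1}^{1/2}\|y\|,\qquad \rho_k=\min_{a\in K_k}\|b-Aa\|.$$

**Theorem 1** *For any $X$ and $y$ with $\lambda_r>0$, we have $\kappa\le r$ and*

$$\|a_\kappa-\hat\alpha_{PC}\|\le(2r+1)\,\frac{\eta}{\lambda_r}.\tag{5}$$

*Moreover, for every $k\le\kappa$,*

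$$\|a_k-\hat\alpha_{PC}\|\le\frac{3\rho_k+2r\eta}{\lambda_r}.\tag{6}$$

**Proof:** See Appendix A.

We now turn to large panels, whose distribution may depend on $N$ and $T$. Limits are sequential, with $T\to\infty$ first. We consider decompositions

$$A=S\Psi S'+C,\qquad \|C\|=O_p(\delta),\tag{7}$$

where $S=(s_1\cdots s_r)$ has orthonormal columns, $\Psi=\operatorname{diag}(\psi_1,\dots,\psi_r)$, and $\delta=\delta_{N,T}>0$ is nonrandom. The first three assumptions are those of GK.

**Assumption 1** *Decomposition (7) holds with $\delta\to0$.*

**Assumption 2** *The second moment matrix $\Sigma=[\sigma_{ij}]$ of the predictors equals $\tilde S\tilde\Psi\tilde S'+R$, with $\tilde S'\tilde S=I_r$, $\tilde\Psi=\operatorname{diag}(\tilde\psi_1,\dots,\tilde\psi_r)$ and $\|R\|=o_p(N)$.*

**Assumption 3** *For each $i$ and $j$, $\ T^{-1}\sum_t(x_{it}x_{jt}-\sigma_{ij})=O_p(T^{-1/2})$.*

**Assumption 4** *The ratios $\tilde\psi_i/N$ lie between two positive constants, and $\|y\|^2=O_p(T)$.*

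**Remark 1** We have corrected two misprints: GK write $\tilde S\tilde S'=I$ in Assumption 2 and omit $T^{-1}$ in Assumption 3. Assumption 4 spells out the scale of their setting, namely dominant factors and a target with finite variance. We use Assumption 3 only through its consequence

$$\|A/T-\Sigma\|=o_p(N).\tag{8}$$

Theorem 2 therefore also holds for joint limits, or for the reverse order, whenever (8) does.

GK specify the number $k$ of PLS factors only to the extent that $k\le r$. To cover a fixed $k\ge1$ as well as the rule (4), we use two definitions, both relative to (7).

* Let $\bar V_k=(\bar b,\bar A\bar b,\dots,\bar A^{k-1}\bar b)$, with $\bar A=A/(NT)$ and $\bar b=b/(T\sqrt N)$, and let $\tau_k=\min_{\|c\|=1}\|\bar V_kc\|$. Call $k$ **regular** if $1/\tau_k=o_p(\sqrt{NT/\delta})$.
* Call $k$ **sufficient** if there is a set $J\subseteq\{1,\dots,r\}$, possibly random, such that the $\psi_i$ with $i\in J$ take at most $k$ distinct values and $\sum_{i\notin J}|s_i'b|=O_p(\sqrt{\delta T})$.

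Regularity says that the matrix in the PLS formula does not lose rank too quickly. When $\delta=o(NT)$, it holds if $\tau_k$ is bounded away from zero in probability. Sufficiency says that $k$ is at least the number of relevant components, in an approximate version of the sense of Helland (1990). The choice $k=r$ is always sufficient.

**Theorem 2** *Let Assumptions 2–4 hold, and let (7) hold with $\delta=o(NT)$. Let $k$ be either $\kappa$ or a fixed number that is regular and sufficient. Then $\hat\alpha_{PLS}=a_k$ satisfies*

$$\|\hat\alpha_{PLS}-\hat\alpha_{PC}\|=O_p\!\left(\frac{\sqrt\delta}{N\sqrt T}\right).\tag{9}$$

*In particular:*

*(i) Under Assumption 1, and more generally if $\delta=o(N)$, the rate (1) holds.*

*(ii) Assumptions 2–4 alone give (7) with $S=\tilde S$, $\Psi=T\tilde\Psi$ and some $\delta=o(NT)$. The distance in (9) is then $o_p(N^{-1/2})$.*

*Finally, under Assumptions 1–4, a regular $k$, sufficient or not, satisfies (1) if and only if $\rho_k=o_p(\sqrt{NT})$.*

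**Proof:** See Appendix B.

Part (i) is GK's theorem, and (9) improves its rate by the factor $\sqrt{\delta/N}$. Assumption 1 is demanding, however. If $\Sigma$ does not vary with $T$, it forces $\Sigma$ to have rank $r$ for large $N$. Part (ii) is the statement that applies to ordinary approximate factor models. Since $\lambda_1=O_p(NT)$, it shows that the fitted values agree in the limit:

$$T^{-1}\|X\hat\alpha_{PLS}-X\hat\alpha_{PC}\|^2=o_p(1).$$

### 3.2 Linking the Bound to First-Order Analysis

The same argument gives a first-order bound of the kind that GK take from Stoica and Söderström (1998). Appendix A uses $\eta$ only as an upper bound for $\eta_0=\max_{j\le\kappa}\|Qw_j\|$, so its conclusions hold with $\eta_0$ in place of $\eta$. Since $Qw_j=Qb-AQa_j$, inequality (A.5) gives

$$\eta_0\le\|Qb\|+2r\eta_0\,\lambda_{r+1}/\lambda_r.$$

If $4r\lambda_{r+1}\le\lambda_r$, it follows that $\eta_0\le2\|Qb\|$. Any least squares solution $\hat\alpha_{LS}$ satisfies $Qb=QA\hat\alpha_{LS}$, so in this case

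$$\|a_\kappa-\hat\alpha_{PC}\|\le(4r+2)\frac{\|Qb\|}{\lambda_r}\le(4r+2)\frac{\lambda_{r+1}}{\lambda_r}\|\hat\alpha_{LS}\|.$$

Under Assumption 1 the right side is $O_p(\delta)$, provided that $1/\lambda_r$ and $\|\hat\alpha_{LS}\|$ are bounded in probability.

### 3.3 The Role of the Assumptions

*The Scale of the Data*

Multiplying $y$ by $c\ge1$, or dividing $X$ by $c$, preserves Assumptions 1–3 and multiplies both estimators by $c$. Since $c$ may grow with $N$ and $T$, no rate can hold without scale conditions such as Assumption 4.

*The Number of PLS Factors*

Ahn and Bae (2022) find that surplus PLS factors can harm forecasts. They can also invalidate (1), even when $k=r$. Take $r=2$, $\delta=1/T$, and orthonormal triples $s_1,s_2,s_3\in\mathbb R^N$ and $u_1,u_2,u_3\in\mathbb R^T$. Set

$$X=\sqrt{NT}\,(u_1s_1'+u_2s_2')+\sqrt\delta\,u_3s_3',\qquad \alpha=\frac{s_1+s_3}{\sqrt N},\qquad y=X\alpha.$$

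Assumptions 1–4 hold with $\Sigma=A/T$. Here $K_2=\operatorname{span}(s_1,s_3)$, so $a_2=\alpha$, whereas $\hat\alpha_{PC}=s_1/\sqrt N$. The distance is $N^{-1/2}$ and (1) fails. A fixed $k$ thus needs some condition such as regularity.

*The Rescaled Version of Assumption 1*

If Assumption 1 is imposed only on $A/(NT)$, it follows from Assumptions 2 and 3, and (1) is false. To see this, let $r=k=1$. Then $a_1=(b'b/b'Ab)\,b$, and so

$$\|a_1-\hat\alpha_{PC}\|\ge\|Qa_1\|\ge\|Qb\|/\lambda_1.\tag{10}$$

Let $\iota$ be the vector of ones. Take $x_t=\iota f_t+e_t$ and $y_t=\iota'x_t/N+\epsilon_t$, with all $f_t$, $e_{it}$ and $\epsilon_t$ independent standard normal. Then $\Sigma=\iota\iota'+I$, Assumptions 2–4 hold, and $k=1$ is regular. Direct variance calculations give $E\|A/T-\Sigma\|^2\le8N^2/T$ and $\operatorname{Var}(\operatorname{tr}A)=O(N^2T)$. Hence, however $N$ and $T$ diverge,

$$(NT)^{-1}(\operatorname{tr}A,\ \lambda_1,\ \lambda_2)\to_p(2,1,0).$$

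Given $X$, the vector $Qb$ is Gaussian with covariance $QAQ$. So $\|Qb\|^2$ has conditional mean $M\ge\operatorname{tr}A-\lambda_1$ and conditional variance at most $4\lambda_2M$. Chebyshev's inequality gives $\|Qb\|^2\ge(1-o_p(1))NT$, and (10) yields

$$\sqrt{NT}\,\|a_1-\hat\alpha_{PC}\|\ge1-o_p(1).$$

This contradicts (1). GK's argument misses the problem because it rescales $X$ but not $y$, and treats the perturbation constant as free of $\|y\|$, which grows like $\sqrt T$.

The rate in Theorem 2(ii) cannot be improved. Let $\gamma_N\in(0,1)$ tend to zero as slowly as desired. Take $x_t=\sqrt N(s_1f_t+\gamma_Ns_2g_t)$ and $y_t=f_t+g_t+\epsilon_t$, with $s_1,s_2$ orthonormal and all shocks independent standard normal. Assumptions 2–4 hold with $r=1$, and $k=1$ is regular. As $T\to\infty$, the right side of (10) tends in probability to $\gamma_NN^{-1/2}$.

**Remark 2** GK have a separate theorem for weak factors, which also needs an extra condition. It asserts that one-factor PLS consistently estimates $\operatorname{Var}(\epsilon_t)$ when the $\alpha_i$ are comparable in size and $\sum_{i,j}|(\Sigma-I)_{ij}|=o(N)$. For i.i.d. Gaussian data with $\epsilon_t$ independent of $x_t$, the excess residual variance tends, as $T\to\infty$, to

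$$\min_c\,(\alpha-c\Sigma\alpha)'\Sigma(\alpha-c\Sigma\alpha)=m_1-m_2^2/m_3,\qquad m_j=\alpha'\Sigma^j\alpha.$$

Take $\alpha=\iota/\sqrt N$ and predictors of unit variance. Let the first $n=\lfloor N^{1/3}\rfloor$ have pairwise correlation $1/2$, and let all other correlations be zero. The hypotheses hold, and $m_j=1-n/N+(n/N)((n+1)/2)^j$. Thus $(m_1,m_2,m_3)\to(1,5/4,\infty)$ and the excess tends to one.

For such data the assertion does hold if, in addition, $\max_i|\alpha_i|=O(N^{-1/2})$ and $\Sigma$ has bounded absolute row sums. Then $z=(\Sigma-I)\alpha$ satisfies $\|z\|^2\le\max_i|z_i|\sum_i|z_i|=o(1)$, and $c=1$ bounds the excess by $z'\Sigma z=o(1)$.

## 4 Conclusions

Whenever $\lambda_r>0$, PLS comes within $(2r+1)\lambda_{r+1}^{1/2}\|y\|/\lambda_r$ of PC regression in at most $r$ steps, and the orthogonality of its weights is enough to prove it. With strong factors, a target of bounded mean square and a number of PLS factors as in Theorem 2, this inequality gives GK's rate under their assumptions as stated. Without their Assumption 1 it gives $o_p(N^{-1/2})$, which is best possible and still makes the two sets of fitted values asymptotically equal.

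## References

Ahn, S. C. and J. Bae, 2022, Forecasting with Partial Least Squares When a Large Number of Predictors Are Available, working paper.

Castelli, L., I. Gannaz and C. Marteau, 2026, Regularization and Prediction Results for PLS Regression, arXiv:2410.10237, version of May 2026.

Finocchio, G. and T. Krivobokova, 2023, An Extended Latent Factor Framework for Ill-Posed Linear Regression, arXiv:2307.08377.

Groen, J. J. J. and G. Kapetanios, 2009, Revisiting Useful Approaches to Data-Rich Macroeconomic Forecasting, *Staff Report 327*, Federal Reserve Bank of New York, May 2008, revised September 2009. All our comments concern this version.

Hanke, M., 1995, *Conjugate Gradient Type Methods for Ill-Posed Problems*, Longman, Harlow.

Helland, I. S., 1988, On the Structure of Partial Least Squares Regression, *Communications in Statistics – Simulation and Computation* **17**, 581–607.

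Helland, I. S., 1990, Partial Least Squares Regression and Statistical Models, *Scandinavian Journal of Statistics* **17**, 97–114.

Hestenes, M. R. and E. Stiefel, 1952, Methods of Conjugate Gradients for Solving Linear Systems, *Journal of Research of the National Bureau of Standards* **49**, 409–436.

Hucker, L. and M. Reiß, 2024, Early Stopping for Conjugate Gradients in Statistical Inverse Problems, arXiv:2406.15001.

Jia, Z., 2018, Approximation Accuracy of the Krylov Subspaces for Linear Discrete Ill-Posed Problems, arXiv:1805.10132.

Jia, Z., 2020, The Krylov Subspaces, Low Rank Approximations and Ritz Values of LSQR for Linear Discrete Ill-Posed Problems: the Multiple Singular Value Case, arXiv:2003.09259.

Nemirovskii, A. S., 1986, The Regularizing Properties of the Adjoint Gradient Method in Ill-Posed Problems, *USSR Computational Mathematics and Mathematical Physics* **26**(2), 7–16.

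Stock, J. H. and M. W. Watson, 2002, Forecasting Using Principal Components from a Large Number of Predictors, *Journal of the American Statistical Association* **97**, 1167–1179.

Stoica, P. and T. Söderström, 1998, Partial Least Squares: A First-Order Analysis, *Scandinavian Journal of Statistics* **25**, 17–24. Cited as reported by GK.

Wold, S., A. Ruhe, H. Wold and W. J. Dunn III, 1984, The Collinearity Problem in Linear Regression. The Partial Least Squares (PLS) Approach to Generalized Inverses, *SIAM Journal on Scientific and Statistical Computing* **5**, 735–743.

# Appendices

## A Proof of Theorem 1

The operator norm of $QX'$ is $\lambda_{r+1}^{1/2}$, and $\|y-Xa_j\|\le\|y\|$. Hence

$$\|Qw_j\|\le\eta\quad\text{for all }j.\tag{A.1}$$

*Step 1: the dimension count.* Let $j\le\kappa$. By (3) and (4), the vectors $w_0,\dots,w_{j-1}$ are nonzero and orthogonal, so they form a basis of $K_j$. Expanding $v\in K_j$ in this basis gives

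$$\|Qv\|\le\sum_{i<j}\frac{|w_i'v|}{\|w_i\|^2}\,\|Qw_i\|.\tag{A.2}$$

Here $\|Qw_i\|<\|w_i\|/\sqrt{2r}$, so Cauchy–Schwarz gives $\|Qv\|^2<\frac{j}{2r}\|v\|^2$ for $v\ne0$.

If $\kappa\ge r+1$, then $K_{r+1}$ has dimension $r+1$ and contains some $v\neq0$ with $Pv=0$. This contradicts the last inequality, because $r+1\le2r$. So $\kappa\le r$, and the same inequality yields

$$v'Av\ge\lambda_r\|Pv\|^2\ge\tfrac12\lambda_r\|v\|^2\qquad(v\in K_\kappa).\tag{A.3}$$

*Step 2: the error outside the principal subspace.* Let $k\le\kappa$, $a\in K_k$ and $d=a_k-a$. Since $d\perp w_k$, we have $d'(b-Aa)=d'Ad$. With (A.3) this gives the standard Galerkin estimate

$$\|a_k-a\|\le2\|b-Aa\|/\lambda_r.\tag{A.4}$$

Take $a=a_i$ with $i<k$. Since $w_i\perp a_i$,

$$|w_i'a_k|=|w_i'(a_k-a_i)|\le2\|w_i\|^2/\lambda_r.$$

Substituting in (A.2) and using (A.1), we obtain

$$\|Qa_k\|\le2r\eta/\lambda_r.\tag{A.5}$$

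*Step 3: the error inside the principal subspace.* By (2), $A(\hat\alpha_{PC}-Pa)=P(b-Aa)$ for every $a$. Therefore

$$\|Pa-\hat\alpha_{PC}\|\le\|b-Aa\|/\lambda_r.\tag{A.6}$$

For $a=a_\kappa$, the right side is at most $\sqrt{2r}\,\eta/\lambda_r$, by (4) and (A.1). Together with (A.5) and Pythagoras' theorem this proves (5), since $2r+4r^2\le(2r+1)^2$.

For (6), choose $a\in K_k$ attaining $\rho_k$ and add (A.4), (A.5) and (A.6). ∎

## B Proof of Theorem 2

We use Weyl's inequality: the $i$th largest eigenvalues of two symmetric matrices differ by at most the norm of their difference.

*The case $k=\kappa$.* Assumption 2 and (8) give

$$\|A-T\tilde S\tilde\Psi\tilde S'\|=o_p(NT).\tag{B.1}$$

Also, (7) gives $\lambda_{r+1}\le\|C\|$. By Weyl's inequality and Assumption 4, $\lambda_r>0$ with probability tending to one, and

$$\lambda_1=O_p(NT),\qquad \lambda_r^{-1}=O_p\big((NT)^{-1}\big),\qquad \eta=O_p(\sqrt{\delta T}).\tag{B.2}$$

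Inserting these in (5) proves (9).

*Regular $k$.* For $j<k$ we can write $w_j=b-Aa_j=T\sqrt N\,\bar V_kc$, where $c$ has first entry one. Thus $\|w_j\|\ge T\sqrt N\,\tau_k$, and

$$\frac{\|Qw_j\|}{\|w_j\|}\le\frac{\eta}{T\sqrt N\,\tau_k}=o_p(1).$$

So $k\le\kappa$ with probability tending to one, and (6) applies. If $k=r$, then $k=\kappa$ on that event and (9) is already proved.

*Regular and sufficient $k<r$.* By (6) and (B.2), it is enough to show that $\rho_k=O_p(\sqrt{\delta T})$. We use the usual comparison polynomial for conjugate gradients, $q(t)=\prod_\mu(1-t/\mu)$, where $\mu$ runs over the distinct $\psi_i$ with $i\in J$. Since $q(0)=1$ and $\deg q\le k$, we have $\rho_k\le\|q(A)b\|$.

Put $B=S\Psi S'$. By Weyl's inequality and (B.2), every $\psi_i$ is of exact order $NT$ in probability. The factors $I-A/\mu$ and $I-B/\mu$ therefore have operator norm $O_p(1)$ and differ by $O_p(\delta/(NT))$. Exchange them one at a time, and use $\|b\|\le\lambda_1^{1/2}\|y\|=O_p(T\sqrt N)$. This gives

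$$\|q(A)b-q(B)b\|=O_p(\delta/\sqrt N)=o_p(\sqrt{\delta T}).$$

Next, with $H=I-SS'$,

$$q(B)b=Hb+\sum_{i\notin J}q(\psi_i)(s_i'b)s_i.$$

The sum is $O_p(\sqrt{\delta T})$ by sufficiency, since $q(\psi_i)=O_p(1)$. So is $Hb$, because $HAH=HCH$ implies $\|Hb\|\le\|C\|^{1/2}\|y\|$. This completes the proof of (9).

*The remaining claims.* Part (i) is immediate from (9). Part (ii) follows from (B.1) and (9), because a quantity that is $o_p(NT)$ is $O_p(\delta)$ for some $\delta=o(NT)$.

For the last claim, Assumption 1 gives $\eta=o_p(\sqrt T)$. If $k$ is regular and $\rho_k=o_p(\sqrt{NT})$, then (6) gives (1). Conversely, $Pw_k=AP(\hat\alpha_{PC}-a_k)$, so

$$\rho_k\le\|w_k\|\le\lambda_1\|a_k-\hat\alpha_{PC}\|+\eta,$$

which is $o_p(\sqrt{NT})$ when (1) holds. ∎
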